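\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\numberwithin{equation}{section}

\begin{document}

\title[Limits of regular opinion functions]{Almost every stable equilibrium of the Hegselmann-Krause dynamics for continuous agents is the limit of a regular opinion function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that, in the discrete-time Hegselmann-Krause model with a continuum of agents, every strictly stable equilibrium with no two neighbouring clusters at distance exactly two is the limit of a regular (bi-Lipschitz) opinion function. Together with a theorem of Blondel, Hendrickx and Tsitsiklis, this determines the possible limits with any given number $n\geq 3$ of clusters, outside finitely many hypersurfaces. We also exhibit a regular opinion function which freezes after five steps in an unstable equilibrium with two clusters. This disproves a conjecture of the same authors.
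\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

Bounded confidence models describe populations whose members listen only to those with whom they already roughly agree. Their best known feature is that the population can break up into clusters. This paper asks which arrangements of clusters can arise when the initial opinions have neither clusters nor holes.

In the model of Hegselmann and Krause \cite{HK}, finitely many agents hold real opinions, and at each step every agent moves to the mean of the opinions within distance one of its own. To study large populations, Blondel, Hendrickx and Tsitsiklis \cite{BHT1,BHT2} indexed the agents by $[0,1]$. A state is then a non-decreasing \emph{opinion function} $x_t:[0,1]\to\mathbb R$, and
\begin{equation}\label{eq:update}
x_{t+1}(\alpha)=\frac{1}{|\mathcal N_t(\alpha)|}\int_{\mathcal N_t(\alpha)}x_t(\beta)\,d\beta,
\qquad \mathcal N_t(\alpha)=\{\beta:|x_t(\beta)-x_t(\alpha)|\le 1\}.
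\end{equation}
The \emph{range} $x_t(1)-x_t(0)$ never increases. Following \cite{BHT2,W}, we call an opinion function \emph{regular} if its difference quotients lie between two positive constants. Equivalently, the opinions have a density which is bounded above and below on an interval and vanishes elsewhere.

An \emph{equilibrium} is a step function whose values $c_1<\dots<c_n$, the \emph{clusters}, are taken on sets of measures $w_1,\dots,w_n>0$, the \emph{weights}, and satisfy $c_{i+1}-c_i>1$. It is a \emph{consensus} if $n=1$. It is \emph{stable} if
\begin{equation}\label{eq:stable}
c_{i+1}-c_i\ \ge\ 1+\frac{\min\{w_i,w_{i+1}\}}{\max\{w_i,w_{i+1}\}}\qquad(1\le i<n),
\end{equation}
and \emph{strictly stable} if all these inequalities are strict. We call an equilibrium \emph{attainable} if it is the almost everywhere limit of $x_t$ for some regular $x_0$.

Two general facts about regular functions go back to \cite{BHT1,BHT2}.
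\begin{itemize}
\item[(A)] If $x_t$ is regular and has range greater than two, then $x_{t+1}$ is regular. (See also \cite[Proposition 2.27]{W}.)
\item[(B)] An attainable equilibrium with $c_n-c_1>2$ is stable.
\end{itemize}
It was expected that the condition in (B) is superfluous. We quote the conjecture of \cite{BHT1} in the form given in \cite{WH}.

\begin{conjecture}\label{conj:bht}
Every regular opinion function converges almost everywhere to a stable equilibrium.
\end{conjecture}

Fact (B) excludes certain limits, but little is known about which limits do occur. Even the existence of a regular function that avoids consensus was open until Wedin and Hegarty \cite{WH} found one. In their example a very light cluster lies between two heavy ones, at distance about $3/2$ from each, and they remark that any odd number of clusters can be obtained similarly. They end by asking whether a regular function can avoid consensus if its range falls below two. Later, Wedin \cite{W} proved with computer assistance that linear functions of range at most $5.2$, or close to $6$, reach consensus. There are also results on convergence in continuous time \cite{HO}, and on the \emph{$2R$ conjecture}, which says that uniformly spread opinions produce clusters about two apart \cite{DEG}. None of this work describes the set of attainable equilibria.

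Our main result is a converse to (B). Apart from borderline cases, stability is the only constraint on the number, positions and weights of the clusters.

\begin{theorem}\label{theorem:main}
Every strictly stable equilibrium with $n\ge2$ clusters and $c_{i+1}-c_i\ne2$ for all $i$ is attainable. If $c_{i+1}-c_i<2$ for all $i$, then the initial function can be taken to be piecewise linear.
\end{theorem}

In particular, neighbouring clusters can be arbitrarily far apart with no cluster between them, however light, although the initial density is bounded away from zero. Taking $n=2$ and $c_2-c_1<2$ answers the question of Wedin and Hegarty affirmatively.\footnote{In \cite{WH}, regular functions are also required to be almost everywhere $C^1$. Our piecewise linear examples have this property. We do not claim it when some distance exceeds two.}

\begin{corollary}\label{cor:class}
Let $n\ge3$. An equilibrium with $n$ clusters, in which no $c_{i+1}-c_i$ equals either $2$ or the right-hand side of \eqref{eq:stable}, is attainable if and only if it is stable. In the space of equilibria with $n$ clusters, the closure of the attainable ones is exactly the set of stable ones.
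\end{corollary}

The restriction $n\geq3$ cannot be removed, because Conjecture \ref{conj:bht} is false.

\begin{theorem}\label{theorem:unstable}
There is a piecewise linear regular function $x_0$ such that $x_5$ is an equilibrium with two clusters which is not stable.
\end{theorem}

This also shows that the remark in the introduction of \cite{WH}, that updates preserve continuity and so only a consensus can be reached in finite time, needs a restriction on the range.

We prove Theorem \ref{theorem:main} and Corollary \ref{cor:class} in Section \ref{sect:proof}, and Theorem \ref{theorem:unstable} in Section \ref{sect:unstable}. Section \ref{sect:discuss} lists what remains open.

\section{Proof of Main Theorem}\label{sect:proof}

Between clusters that are less than two apart we use the feedback found in \cite{WH}: a concentrated cluster thins out the agents at distance one from it, and this concentrates the cluster further. A longer gap needs a new mechanism, since the agents in its middle see no cluster and tend to form one of their own. We empty such a gap along a chain of relay points. Each relay holds a packet of agents much heavier than the packet to its right. At every step each packet therefore jumps one place to the left, and the last one is absorbed by the left cluster. The first relay is refilled from an ever smaller set of agents at distance one from the right cluster.

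The dynamics stretches this last set enormously. We therefore prescribe its density at later times and solve backwards, in the spirit of the Lyapunov--Perron construction of stable manifolds. A fixed point argument makes the prescription consistent and places the limit exactly where we want it.

\subsection*{Notation}
We work with the distribution $\mu_t$ of opinions, allowing any finite total mass, and call it regular if it has a density $\rho_t$ as in Section \ref{sect:intro}. A point $y$ \emph{sees} the interval $[y-1,y+1]$. Let $D_t(y)$ be the mass and $m_t(y)$ the barycentre of $\mu_t$ on this interval. Then \eqref{eq:update} says that $\mu_{t+1}$ is the image of $\mu_t$ under $m_t$. For $y<y'<y+2$,
\begin{equation}\label{eq:incr}
D_t(y')\bigl(m_t(y')-m_t(y)\bigr)=\int_{(y+1,y'+1]}(z-m_t(y))\,d\mu_t(z)+\int_{[y-1,y'-1)}(m_t(y)-z)\,d\mu_t(z).
\end{equation}
Both integrals are non-negative, the second because it is taken over an initial segment of $[y-1,y+1]$. Thus $m_t$ is non-decreasing. If $\mu_t$ is regular then, as in \cite[Lemma 2.5]{WH}, almost everywhere
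\begin{equation}\label{eq:deriv}
m_t'(y)=\frac{(y+1-m_t(y))\rho_t(y+1)+(m_t(y)-y+1)\rho_t(y-1)}{D_t(y)}.
\end{equation}

We say that a measure has density at most (at least) $\sigma$ on a set if it is at most (at least) $\sigma$ times Lebesgue measure there. If $m_t$ is $\Lambda$-Lipschitz on an interval $U$ on which the density is at least $\sigma$, then the image measure has density at least $\sigma/\Lambda$ on $m_t(U)$. If $m_t$ multiplies distances by at least $\Lambda$ on the preimage of an interval $J$, and the density is at most $\sigma$ on that preimage, then the image measure has density at most $\sigma/\Lambda$ on $J$.

\subsection*{The construction}
Fix an equilibrium as in Theorem \ref{theorem:main}. The interval $(c_i,c_{i+1})$ is \emph{gap $i$}. It is \emph{short} or \emph{long} according as its length is less or greater than two. When discussing one gap we write it as $(a,b)$, write $w_a,w_b$ for the weights, and omit the index $i$ from its data.

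The \emph{centre} of a short gap is $g=(w_aa+w_bb)/(w_a+w_b)$. Strict stability says that
\begin{equation}\label{eq:centre}
g\notin[b-1,\,a+1].
\end{equation}
In a long gap put $p=b-1$. Since $p-a>1$, we can choose $k\ge1$ and points
\[
p=q_0>q_1>\dots>q_k>q_{k+1}=a,\qquad \tfrac12<q_{j-1}-q_j<1.
\]
We call $q_1,\dots,q_k$ \emph{relays}. They satisfy $q_j<q_{j+1}+1<q_{j-1}$ for $1\le j\le k$, and $p<q_1+1$. Put $\lambda=p-q_2-1>0$, and choose points $y^-\in(q_1,q_2+1)$ and $y^+\in(q_2+2,b)$.

Clusters and relays are called \emph{stations}. Let $S$ consist of all stations and centres, and let $\Sigma$ consist of $S$ and all the points $y^\pm$. The relays and the points $y^\pm$ may be perturbed freely. By this and \eqref{eq:centre}, we may assume that two points of $\Sigma$ are never at distance exactly one, unless both are centres. Fix $\epsilon>0$ so that distinct points of $\Sigma+\{-1,0,1\}$ are more than $10\epsilon$ apart, and put
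\[
G=\{z\in\mathbb R:\operatorname{dist}(z,S)\ge\epsilon\}.
\]

The maps $m_t$ will be close to a step function $T$, whose jumps we call \emph{switches}. In a short gap the switches are $b-1<a+1$, and the successive values of $T$ are $a,g,b$. In a long gap the switches are
\[
q_{k+1}+1<q_k+1<\dots<q_2+1<p,
\]
and the successive values are $q_{k+1},q_k,\dots,q_1,b$. Thus $T(c_i)=c_i$, and $T(q_j)=q_{j+1}$ for every relay. For each station $q$ fix a point $y_q$, not a switch, with $T(y_q)=q$, taking $y_q=q$ if $q$ is a cluster.

In each long gap put $Z=[q_1+\epsilon,b-\epsilon]$ and $Y^\pm=[y^\pm-\epsilon,y^\pm+\epsilon]$. Choose $\theta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
\bigl[\,2^{-k-2}\lambda\epsilon,\ 2^{k+2}\lambda/\epsilon\,\bigr]\subset(2k\theta,\ 2\epsilon/\theta).
\end{equation}
Define $f$ on $Z$ by $f=1$ on $[q_2+1,p]$, $f=1/\theta$ on $Y^-\cup Y^+$, and $f=\theta$ elsewhere. For $z\in Z$ define $u(z)$ and $H(z)$ by
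\begin{equation}\label{eq:H}
\int_p^{u(z)}f=\lambda\,\frac{z-q_1}{b-z},\qquad
H(z)=\frac{w_b\,(b-z)^2}{\theta\lambda\,(b-q_1)(b+1-u(z))}.
\end{equation}
By \eqref{eq:theta}, $u(z)$ lies in the interior of $Y^+$, and $H$ is positive and Lipschitz. Put $h=1/H(p)$ in a long gap and $h=1$ in a short one. Fix $K$ so that, in every long gap, $f$ and $hHf$ take their values in $[2/K,K/2]$.

The last parameter is a large number $N$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on the choices already made. In particular, they do not depend on $N$ or $t$. With $\gamma=(1+\sqrt5)/2$, put
\[
\kappa_t=2^{-t}/N\quad(t\ge0),\qquad R_t=\exp(-N\gamma^t)\quad(t\in\mathbb Z).
\]
Then $R_{t+1}=R_tR_{t-1}$. For each fixed integer $s$ and large $N$, we have $R_{t+s}\le\kappa_t^{10}$ for all $t\ge0$. Let $\ell_0=0$. Let $\ell_i=\ell_{i-1}$ if gap $i$ is short, and $\ell_i=\ell_{i-1}+k+1$ if it is long. In gap $i$ put
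\begin{equation}\label{eq:r}
r_t=R_{t+\ell_i}/h,\qquad\text{so that}\qquad r_{t+1}=h\,r_tr_{t-1}.
\end{equation}

A \emph{control} consists of the following data.
\begin{itemize}
\item A vector $\xi$, listing a position $q(0)$ for each station $q$ and a weight $w_i(0)$ for each cluster. It lies in the cube $\mathcal Q$ of vectors whose entries are within $N^{-1/2}$ of those of the target $\xi^*=((q),(w_i))$.
\item For each long gap and each $t\ge1$, a function $\phi_t\in\mathcal K_t$. Here $\mathcal K_t$ is the set of measurable $\phi$ on $Z$ which equal $f$ outside $P_t=[p-\kappa_t,p+\kappa_t]$ and satisfy $K_t^{-1}\le\phi\le K_t$, where $K_t=K(1+\sqrt{\kappa_t})$. We also put $\phi_0=f$.
\end{itemize}

A control determines a sequence of measures. Let $\zeta>0$ be sufficiently small in terms of $N$. Start with density $\zeta$ on $[c_1(0),c_n(0)]$. For each station $q$, add a uniform measure on the interval of length $\zeta$ centred at $q(0)$, of mass $w_i(0)$ if $q=c_i$ and of mass $\lambda r_{-j}$ if $q=q_j$ is a relay. Then replace the density on each $Z$ by $r_0\phi_0$. This defines $\mu_0$.

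Given $\mu_t$, let $\mu_{t+1}$ be its image under $m_t$, \emph{except that on each $Z$ the density is replaced by $r_{t+1}\phi_{t+1}$}. We shall find a control for which this replacement changes nothing when $t\ge1$.

Put $q(t+1)=m_t(y_q)$. The \emph{box} of $q$ at time $t$ is the closed interval with midpoint $q(t)$ and radius $\kappa_t^3$, except that a first relay $q_1$ has radius $\kappa_t$. In a long gap, let $F_0(t)$ be the open interval between the boxes of $q_1$ and $b$. For $1\le j\le k$, let $F_j(t)$ be the open interval between the boxes of $q_{j+1}$ and $q_j$.

\subsection*{The induction}
From now on $\kappa=\kappa_t$, so that $\kappa_{t+1}=\kappa/2$. We make the following assumptions on $\mu_t$.
\begin{description}
\item[I] Every station has $|q(t)-q|\le2N^{-1/2}$. There is no mass to the left of the first box or to the right of the last.
\item[II] The mass of the box of $c_i$ is within $2N^{-1/2}$ of $w_i$. The mass $M_j(t)$ of the box of a relay $q_j$ lies between $2^{-j}\lambda r_{t-j}$ and $2^j\lambda r_{t-j}$.
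\item[III] In a short gap, the mass between the two boxes is at most $\kappa^4$, and the density on $G$ is at most $\kappa r_t$.
\item[IV] In a long gap, the mass of $F_j(t)$ and the density on $F_j(t)\cap G$ are at most $\kappa^2r_{t-1}$ if $j\le1$, and at most $\kappa^4r_{t-j}$ if $j\ge2$.
\item[V] The box of $c_i$ contains a closed interval $U_i(t)$, possibly a point, on which the density is at least $1/(\kappa R_{t-1+\ell_{i-1}})$. The rest of the box has mass at most $N^{-1/2}$.
\item[VI] For $1\le j\le k$, the box of $q_{j+1}$ contains a closed interval $V_j(t)$ of mass at least $2\epsilon\theta^{-1}r_{t-j}$ on which the density is at least $\kappa^{-3}r_{t-j}$. The part of the box to the right of $V_j(t)$ has mass at most $2j\theta r_{t-j}$.
\end{description}
These hold at $t=0$ if $\zeta$ is small enough, with the intervals of length $\zeta$ as $U_i(0)$ and $V_j(0)$. They imply that the total mass outside the boxes of the clusters is $O(\kappa^4)$. By the choice of $\ell_i$, they also imply that
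\begin{equation}\label{eq:small}
\text{the density on $G\cap(c_i,c_{i+1})$ is at most }\kappa R_{t+\ell_{i-1}}\le\kappa^4 .
\end{equation}

If $c_n-c_1>2$, which is so whenever there is a long gap, then (A) shows that $\mu_t$ is regular and $m_t$ is bi-Lipschitz on its support for as long as the assumptions hold. Otherwise there is just one gap, and it is short. Then $m_t$ is defined because every point of the gap sees a whole box, and any atoms of $\mu_t$ lie within $\epsilon$ of $a$, $g$ or $b$. In both cases no two atoms are at distance one.

Each switch has the form $q\pm1$, where $q$ is a station other than a first relay. Its \emph{zone} at time $t$ is the box of $q$ translated by $\pm1$. All zones lie in $G$. Removing them from the interval spanned by the boxes leaves one \emph{plateau} for each value of $T$.

In the next four lemmas, $N$ is large, the control is arbitrary, and I--VI are assumed to hold at times $0,\dots,t$.

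\begin{lemma}\label{lem:plateau}
The map $m_t$ sends the plateau of a station into the box of that station at time $t+1$. It sends the plateau of a centre $g$ to within $O(N^{-1/2})$ of $g$. Moreover, $q(t+1)-q(t)$ is $O(\kappa)$ for a first relay and $O(\kappa^3)$ for every other station.
\end{lemma}

\begin{proof}
A point in the plateau of a station $q$ sees the whole box of $q$. We compare the other mass it sees with the mass of that box.

If $q$ is a cluster, the point sees no box of another cluster, so the ratio is $O(\kappa^4)$. If $q=q_j$ is a relay with $j\ge2$, it sees only part of $F_j(t)$ and mass lying between the boxes of $q_j$ and $b$. The latter is $O(r_{t-j+1})$, so the ratio is again $O(\kappa^4)$. If $q=q_1$, it sees only parts of $F_0(t)$ and $F_1(t)$, and the ratio is $O(\kappa^2)$.

Throughout the plateau, which contains $y_q$, the value of $m_t$ therefore differs from the barycentre of the box by $O(\kappa^4)$, or by $O(\kappa^2)$ for $q_1$. This proves the claims about stations. A point in the plateau of $g$ sees the boxes of $a$ and $b$ and further mass $O(\kappa^4)$, which gives the remaining claim.
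\end{proof}

\begin{lemma}\label{lem:mass}
Assumptions I and II, and the bounds on masses in III and IV, hold at time $t+1$. The mass of the box of each cluster changes by $O(\kappa^4)$, and
\begin{equation}\label{eq:M1}
M_1(t+1)=\bigl(\lambda+O(\kappa+|q_2(t)-q_2|+|b(t)-b|)\bigr)r_t .
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:plateau} and the monotonicity of $m_t$ throughout. The box of a cluster lies in the plateau of that cluster, so it is mapped into the next box, which gains at most $O(\kappa^4)$ from elsewhere. Since $\sum_s\kappa_s=2/N$, summing the changes up to time $t+1$ gives I and the first part of II.

In a short gap, a point landing between the new boxes comes from $[b-1-\epsilon,a+1+\epsilon]$. By \eqref{eq:centre} this interval lies in $G$, so its mass is $O(\kappa r_t)$, which is less than $\kappa_{t+1}^4$.

In a long gap, the preimage of $F_0(t+1)$ lies in the zone of $p$. For $j\ge1$, the preimage of $F_j(t+1)$ lies in the zone of $q_{j+1}+1$, which is contained in $F_{j-1}(t)\cap G$. For $j\le1$ the zone lies in $Z$ and has mass $O(\kappa^3r_t)$. For $j\ge2$ it has mass at most $2\kappa^5r_{t+1-j}$. The replacement on $Z$ adds only $O(r_{t+1})$ to $F_0(t+1)$. This gives the bounds in IV.

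The new box of $q_1$ receives the mass between $q_2(t)+1$ and $b(t)-1$, up to the mass of two zones. As $\phi_t$ is bounded and equals $f$ outside $P_t$, this gives \eqref{eq:M1}. For $1\le j<k$, the new box of $q_{j+1}$ receives the box of $q_j$ and otherwise only parts of $F_j(t)$ and $F_{j-1}(t)$. Hence $M_{j+1}(t+1)=M_j(t)+O(\kappa^2r_{t-j})$, and II follows.
\end{proof}

\begin{lemma}\label{lem:contract}
Assumptions V and VI hold at time $t+1$.
\end{lemma}

\begin{proof}
Put $U_i(t+1)=m_t(U_i(t))$. Near $c_i+1$ the density is at most $R_{t+\ell_{i-1}}$, by \eqref{eq:small}. Near $c_i-1$ it is $O(R_{t+\ell_{i-1}})$, by III if gap $i-1$ is short and because $c_i-1\in Z$ if it is long. (Beyond the first and last boxes it is zero.) By \eqref{eq:incr}, $m_t$ has Lipschitz constant $O(R_{t+\ell_{i-1}})$ on $U_i(t)$. The density on $U_i(t+1)$ is therefore at least
\[
\frac1{C\kappa R_{t-1+\ell_{i-1}}R_{t+\ell_{i-1}}}\ \ge\ \frac1{\kappa_{t+1}R_{t+\ell_{i-1}}}.
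\]
The mass of $U_i(t+1)$ is at least $w_i(0)$, and that of its box is $w_i(0)+O(N^{-4})$. This proves V.

In a long gap put $V_1(t+1)=m_t(Y^-)$, and $V_{j+1}(t+1)=m_t(V_j(t))$ for $1\le j<k$. Each of the intervals $Y^-$ and $V_j(t)$, $j<k$, lies in the plateau of some $q_l$ with $l\ge2$, and its translates by $\pm1$ lie in $G$. We claim that $m_t$ has Lipschitz constant $O(\kappa^4)$ on it. If $q_l=a$, this follows from \eqref{eq:incr} and \eqref{eq:small}. If $q_l$ is a relay, the left translate lies in $F_l(t)$ and the right translate lies between $q_l$ and $b$. The density on both is then $O(\kappa^4r_{t-l})$, while $D_t\ge M_l(t)$, and the claim again follows.

Since $Y^-$ carries density $r_t/\theta$ and mass $2\epsilon r_t/\theta$, the lower bounds in VI hold at time $t+1$. The part of the new box of $q_2$ to the right of $V_1(t+1)$ comes from $(y^-+\epsilon,\,q_2(t)+1+\kappa^3]$. This has mass at most $(\theta+O(N^{-1/2}))r_t\le2\theta r_t$. The part of the new box of $q_{j+2}$ to the right of $V_{j+1}(t+1)$ comes from the part of the box of $q_{j+1}$ to the right of $V_j(t)$, and from $F_j(t)$. It has mass at most $(2j\theta+\kappa^2)r_{t-j}\le2(j+1)\theta r_{t-j}$.
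\end{proof}

\begin{lemma}\label{lem:expand}
The bounds on densities in III and IV hold at time $t+1$.
\end{lemma}

\begin{proof}
Consider first a short gap, and suppose that $m_t(y)\in[g+\epsilon,b-\epsilon]$. By Lemma \ref{lem:plateau}, $y$ lies in the zone of $a+1$. It sees the whole box of $b$, some mass $v$ in the box of $a$, and further mass $O(\kappa^4)$. Thus
\[
m_t(y)=\frac{va+w_bb}{v+w_b}+O(N^{-1/2}).
\]
This forces $1/C\le v\le w_a-1/C$, so $y-1$ lies in the interval provided by V in the box of $a$. Because the gap is short, the density on that interval is at least $1/(\kappa r_{t-1})$. The integrand in the second integral of \eqref{eq:incr} is at least $\epsilon/2$ there. Hence $m_t$ multiplies distances between such points $y$ by at least $1/(C\kappa r_{t-1})$. The new density on $[g+\epsilon,b-\epsilon]$ is at most
\[
C\kappa r_{t-1}\cdot\kappa r_t=C\kappa^2r_{t+1}\le\kappa_{t+1}r_{t+1}.
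\]
The interval $[a+\epsilon,g-\epsilon]$ is treated in the same way, using the zone of $b-1$, the box of $b$ and the first integral in \eqref{eq:incr}.

Now consider a long gap. The bound for $j=0$ holds because $F_0(t+1)\cap G=Z$. Let $j\ge1$ and suppose that $m_t(y)\in[q_{j+1}+\epsilon,q_j-\epsilon]$. Then $y$ lies in the zone of $q_{j+1}+1$. It sees the whole box of $q_j$, some mass $v$ in the box of $q_{j+1}$, and further mass $O(\kappa^2r_{t-j})$. Thus
\[
m_t(y)=\frac{vq_{j+1}+M_j(t)q_j}{v+M_j(t)}+O(N^{-1/2}),
\]
which forces $\epsilon/2\le v/M_j(t)\le2/\epsilon$. By II and \eqref{eq:theta}, we get $2k\theta<v/r_{t-j}<2\epsilon/\theta$. By VI, this means that $y-1\in V_j(t)$.

Since $D_t(y)=O(r_{t-j})$, \eqref{eq:incr} shows that $m_t$ multiplies distances between such points by at least $\kappa^{-3}/C$. The density in the zone is $O(r_t)$ if $j=1$, and at most $\kappa^2r_{t+1-j}$ if $j\ge2$. The new density is accordingly $O(\kappa^3r_t)$ or $O(\kappa^5r_{t+1-j})$, which suffices.
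\end{proof}

Thus I--VI hold for all $t$ and every control. By Lemmas \ref{lem:plateau} and \ref{lem:mass}, the positions $q(t)$ and the masses of the boxes of the clusters converge, uniformly in the control. Let $\xi^\infty$ be the vector of their limits. Then
\begin{equation}\label{eq:drift}
\xi^\infty=\xi+O(1/N).
\end{equation}

In each long gap let $E_t=m_t^{-1}(Z)$, a closed interval in the zone of $p$. To undo the replacement on $Z$, we need to know quite precisely how $m_t$ stretches $E_t$. This is the purpose of the function $H$.

\begin{lemma}\label{lem:source}
Suppose that $\xi^\infty=\xi^*$ and $t\ge1$. Then $E_t\subset P_t$ and, for almost every $y\in E_t$,
\[
\frac{r_{t+1}}{r_t}\,m_t'(y)=\frac{H(m_t(y))}{H(p)}\,\bigl(1+O(\kappa)\bigr).
\]
\end{lemma}

\begin{proof}
We sum the estimates of Lemmas \ref{lem:plateau} and \ref{lem:mass} over later times. At times $t-1$ and $t$, every station is then within $O(\kappa)$ of its target, and the box of $b$ has mass $w_b+O(\kappa)$. Also $b(t)=b+O(\kappa^3)$, so $E_t\subset P_t$. By \eqref{eq:M1}, $M_1(t)=(\lambda+O(\kappa))r_{t-1}$.

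Let $y\in E_t$ and $z=m_t(y)$. The point $y$ sees the box of $q_1$, some mass $v$ in the box of $b$, and further mass $O(\kappa^2r_{t-1})$. Hence $z=(M_1(t)q_1+vb)/(M_1(t)+v)+O(\kappa)$. As $z\in Z$, it follows that
\begin{equation}\label{eq:vD}
\frac v{r_{t-1}}=\lambda\,\frac{z-q_1}{b-z}+O(\kappa),\qquad
\frac{D_t(y)}{r_{t-1}}=\lambda\,\frac{b-q_1}{b-z}+O(\kappa).
\end{equation}

Write $y+1=m_{t-1}(s)$. The preimage under $m_{t-1}$ of the left endpoint of the box of $b$ lies in the zone of $p$ at time $t-1$. Therefore $v=\mu_{t-1}([p,s])+O(\kappa r_{t-1})$. Comparing \eqref{eq:vD} with \eqref{eq:H}, we find that $s=u(z)+O(\kappa)$ and $s\in Y^+$.

Consequently $\rho_{t-1}(s)=r_{t-1}/\theta$ and $\rho_{t-1}(s-1)=r_{t-1}$. The point $s+1$ lies in $G$, in the next gap if there is one, so $\rho_{t-1}(s+1)=O(\kappa r_{t-1})$ by \eqref{eq:small}. Now \eqref{eq:deriv} gives $m_{t-1}'(s)=r_{t-1}(b+1-s+O(\kappa))/w_b$, and hence
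\[
\rho_t(y+1)=\frac{\rho_{t-1}(s)}{m'_{t-1}(s)}=\frac{w_b}{\theta\,(b+1-u(z))}\,\bigl(1+O(\kappa)\bigr).
\]
On the other side, $y-1\in F_1(t)\cap G$, so $\rho_t(y-1)=O(\kappa)$. Inserting these values and \eqref{eq:vD} into \eqref{eq:deriv} yields $m_t'(y)=H(z)(1+O(\kappa))/r_{t-1}$. Finally, $r_{t+1}/r_t=r_{t-1}/H(p)$ by \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Identify an integrable function on $Z$ with its primitive vanishing at the left endpoint, regarded as an element of $L^2(Z)$. Each $\mathcal K_t$ is then convex, and it is compact by the Arzel\`a--Ascoli theorem. Let $\Pi_t$ be the nearest point projection onto $\mathcal K_t$, which is continuous. With the product topology, the set of controls is a compact convex subset of a locally convex space.

Given a control, define in each long gap and for each $t\ge1$
\[
\psi_t(y)=\begin{cases}\dfrac{r_{t+1}}{r_t}\,m_t'(y)\,\phi_{t+1}(m_t(y)),&y\in E_t,\\[2mm] f(y),&y\in Z\setminus E_t.\end{cases}
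\]
The image under $m_t$ of the density $r_t\psi_t$ on $E_t$ is exactly the density $r_{t+1}\phi_{t+1}$ on $Z$. Consider the map
\[
\bigl(\xi,(\phi_t)\bigr)\longmapsto\bigl(\xi^*+\xi-\xi^\infty,\ (\Pi_t\psi_t)\bigr).
\]
By \eqref{eq:drift}, it sends controls to controls.

We check that this map is continuous. Suppose that $\mu_t$ depends continuously on the control in the weak topology, as $\mu_0$ does. Then $m_t(y)$ is jointly continuous in the control and $y$ wherever $y\pm1$ are not atoms of $\mu_t$. No two atoms are at distance one, so this holds for $\mu_t$-almost every $y$, and the image measure is also weakly continuous. The replacement preserves continuity because there are no atoms at the ends of $Z$. Thus every $\mu_t$ is continuous in the control, and so are $q(t)$ and $\mu_t([c_i-\epsilon,c_i+\epsilon])$. These quantities converge uniformly to the entries of $\xi^\infty$, which is therefore continuous.

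When there is a long gap, $m_t$ is continuous and strictly increasing, so the ends of $E_t$ vary continuously. On $E_t$, the primitive of $\psi_t$ is, up to an additive constant, $r_{t+1}/r_t$ times the composition of the primitive of $\phi_{t+1}$ with $m_t$. Hence it too is continuous in the control.

By the Schauder--Tychonoff theorem, the map has a fixed point. There $\xi^\infty=\xi^*$, so Lemma \ref{lem:source} applies. We claim that $\psi_t\in\mathcal K_t$. Outside $E_t$, and in particular outside $P_t$, we have $\psi_t=f$. For $y\in E_t$ and $z=m_t(y)$,
\[
\psi_t(y)=hH(z)\,\phi_{t+1}(z)\,(1+O(\kappa)).
\]
If $z\notin P_{t+1}$, then $\phi_{t+1}(z)=f(z)$, and this value lies in $[1/K,K]$ by the choice of $K$. If $z\in P_{t+1}$, then $hH(z)=1+O(\kappa)$. Since $K_t/K_{t+1}\ge1+\sqrt\kappa/10$, the value lies in $[K_t^{-1},K_t]$. This proves the claim.

It follows that $\phi_t=\Pi_t\psi_t=\psi_t$. So for every $t\ge1$ the replacement does nothing, and $\mu_{t+1}$ is the true update of $\mu_t$. If there is a long gap, take the regular measure $\mu_1$ as the initial state. If there is none, no replacements are made at all, and we take $\mu_0$, whose density is piecewise constant.

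In either case $\mu_t$ converges weakly to $\sum_iw_i\delta_{c_i}$. The true dynamics conserves mass, so the total mass is one. The corresponding opinion functions are the quantile functions of the $\mu_t$. They converge to the given equilibrium at every $\alpha\in(0,1)$ other than its $n-1$ jumps.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
For completeness we recall the argument for (B) from \cite{BHT2}. Suppose that a regular function converges to an equilibrium with $c_n-c_1>2$. By (A), every $\mu_t$ is regular. If neighbouring clusters $a<b$ violate \eqref{eq:stable}, their centre of mass $g$ lies in $(b-1,a+1)$. Let $J\subset(b-1,a+1)$ be a closed interval with $g$ in its interior. Then $m_t\to g$ uniformly on $J$, so $m_t(J)\subset J$ for large $t$. Thus $\mu_t(J)$ is eventually positive and non-decreasing, although $J$ contains no cluster. This is a contradiction.

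If $n\ge3$, then $c_n-c_1>2$, so (B) and Theorem \ref{theorem:main} give the first statement. The stable equilibria form a closed set, and any of them satisfies the hypotheses of Theorem \ref{theorem:main} once all its gaps are lengthened slightly. This gives the second.
\end{proof}

\section{Proof of Theorem \ref{theorem:unstable}}\label{sect:unstable}

When the range is below two, the agents who see everybody merge into an atom. At the next step this atom can tear the opinion function at distance one from itself. We arrange for the tear to remove exactly those opinions which would otherwise form a bridge between two clusters.

Let $\eta>0$ be small, and write $[u]$ for any number of the form $u\eta+O(\eta^2)$. Take nine groups of agents, with the masses shown in the table. At time $0$ each group is spread uniformly over an interval of length $\eta^3$, placed as in the row $t=0$. Add density $\eta^3$ on the whole interval spanned by the groups. After normalising the total mass, which does not affect the dynamics, we have a piecewise linear regular function $x_0$ of range $1+O(\eta)$.

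\[
\begin{array}{c|ccc|cccc|cc}
 &A_1&A_2&A_3&C_1&C_2&C_3&C_4&B_1&B_2\\
\text{mass}&1/2&1/4&1/4&80\eta^2&100\eta^2&80\eta^2&40\eta^2&5\eta&5\eta\\ \hline
t=0&[-2]&[0]&[4]&[28]&1/2&1+[-1]&1+[2]&1+[27]&1+[29]\\
t=1&[0]&[0]&[0]&[5]&[10]&[22]&[44]&1+[15]&1+[23]\\
t=2&[0]&[0]&[0]&[0]&[0]&[5]&[10]&1+[7]&1+[15]\\
t=3&[0]&[0]&[0]&[0]&[0]&[0]&[5]&1+[7]&1+[11]\\
t=4&[0]&[0]&[0]&[0]&[0]&[0]&[0]&1+[9]&1+[9]
\end{array}
\]

The later rows follow from three rules, in which the added density contributes only to the error terms.
\begin{itemize}
\item[(i)] Points at $[u]$ and $1+[v]$ see each other if $v<u$, and do not if $v>u$.
\item[(ii)] A point which sees $A$-groups of total mass $\omega>0$ and barycentre $[u]$, and $B$-groups of total mass $\beta\eta$, moves to $[u+\beta/\omega]$.
\item[(iii)] A point near $1$ which sees no $A$-group moves to $1+[v-s]$. Here $1+[v]$ is the barycentre of $B_1\cup B_2$, and $s$ is the total pull of the $C$-groups it sees. The pulls of $C_1,\dots,C_4$ are $8,10,8,4$ when they lie near $0$. A group at $1/2$ has half its pull, and a group near $1$ has none.
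\end{itemize}
The case $u=v$ of (i) never occurs between groups in the table. The successive values of $v-s$ are $28-13$, $19-12$, $11-4$, $9-0$ for $B_1$, and $28-5$, $19-4$, $11-0$, $9-0$ for $B_2$.

It remains to follow the agents outside the groups. At time $0$ every agent of $C_2$ sees everybody. At time $1$ they therefore all hold exactly the same opinion $\bar x=[10]$. Divide the agents into
\[
\mathcal L=\{\alpha:x_1(\alpha)\le\bar x+1\},\qquad \mathcal R=\{\alpha:x_1(\alpha)>\bar x+1\}.
\]

At time $1$ the point $\bar x+1$ sees $C_2$, $C_3$ and $C_4$, but neither $C_1$ nor any $A$-group. By (iii) it moves to $1+[19-22]=1+[-3]$. At time $2$ it sees all the $A$- and $B$-groups, and moves to $[10]$. At time $3$ it sees $B_1$ but not $B_2$, and moves to $[5]$. By monotonicity, $x_4\le[5]$ on $\mathcal L$.

A point just to the right of $\bar x+1$ sees none of $C_2$ at time $1$, so it moves to $1+[7]$. It then follows $B_1$ to $1+[7]$ and $1+[9]$. By monotonicity, $x_4\ge1+[9]$ on $\mathcal R$.

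At time $4$, then, no agent of $\mathcal L$ sees an agent of $\mathcal R$, and the opinions in each set span less than one. At time $5$ each set collapses to its mean. The result is an equilibrium with clusters at $[0]$ and $1+[9]$. Their distance is $1+9\eta+O(\eta^2)$, while the right-hand side of \eqref{eq:stable} is $1+10\eta+O(\eta^2)$. For small $\eta$ this equilibrium is not stable. \qed

\section{Discussion}\label{sect:discuss}

Theorem \ref{theorem:main} leaves out two borderline cases: equality in \eqref{eq:stable}, and gaps of length exactly two. In the first, the centre of a gap falls on a switch, and in the second, two switches coincide. Our estimates rely on these points being separated. The most interesting instance is that of two equal clusters at distance exactly two, which Wedin and Hegarty \cite{WH} expect to appear at the threshold for consensus.

For two clusters at distance less than two, we have shown that all strictly stable equilibria and some unstable ones are attainable. The example in Section \ref{sect:unstable} has very unequal weights, and we do not know which other unstable pairs occur. In particular, can a regular function converge to two clusters of equal weight that are less than two apart? Note also that Theorem \ref{theorem:unstable} contradicts only the stability asserted in Conjecture \ref{conj:bht}, not the convergence.

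Finally, our results show that no upper bound on the distance between neighbouring clusters, and no lower bound beyond \eqref{eq:stable}, can follow from regularity alone. The spacing of about $2.2$ seen in simulations \cite{BHT2} must therefore depend on finer properties of the uniform distribution. The initial functions we construct for long gaps are tuned at infinitely many scales. It would be interesting to know whether a relay chain can be sustained by an open set of smooth initial densities, since it could then be expected to appear in large random populations as well.

\end{document}
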